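\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\sV}{V^{\natural}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\DeclareMathOperator{\Tr}{Tr}

\title[Exact Recovery with a Subsampled Semidefinite Program]
{A Short Proof of Exact Recovery with a Subsampled Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two communities in a network can be found by solving a semidefinite program on a random sample of the vertices and labelling the other vertices by majority vote. Abdalla and Bandeira proved that, in the balanced stochastic block model, this succeeds down to the sampling rate conjectured by Mixon and Xie. Their proof relies on a theorem of Hajek, Wu and Xu for unbalanced communities, and through it on sharp norm estimates for sparse random matrices. This note gives a short proof that needs neither. The only results quoted in it are the inequalities of Hoeffding and Golden--Thompson.
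\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

To cluster a network is to split its vertices into groups that are more densely connected inside than across. The usual benchmark for this task is the stochastic block model, surveyed in \cite{abbe}. In the balanced model $\mathcal{G}(n;p,q)$, a set $V$ of $n$ vertices is divided into two hidden communities $S_1,S_2$ of size $n/2$. Edges appear independently, with probability $p$ inside a community and $q$ between the two. One observes the graph and wants to find $\{S_1,S_2\}$. Throughout,
\[
p=\alpha\frac{\log n}{n},\qquad q=\beta\frac{\log n}{n},
\]
where $\alpha>\beta>0$ are fixed and $n\to\infty$. We condition on the partition and encode it by $x\in\{\pm1\}^V$, with $x_v=1$ on $S_1$. We write $A$ for the adjacency matrix, $\one$ and $\J$ for the all-ones vector and matrix, and $\|\cdot\|$ for the Euclidean and operator norms.

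The limits of the problem are known. We recall them for context only.

\begin{theorem}[\cite{ABH,MNS,HWX1,bandeira}]\label{threshold}
Exact recovery with high probability is impossible if $\sqrt\alpha-\sqrt\beta<\sqrt2$. If $\sqrt\alpha-\sqrt\beta>\sqrt2$, a semidefinite program achieves it.
\end{theorem}

Since large semidefinite programs are expensive, Mixon and Xie \cite{MX} suggested the following procedure, with a fixed sampling rate $0<\gamma\le1$.
\begin{itemize}
\item (Step 1) Form a set $\sV$ by keeping each vertex with probability $\gamma$, independently of the other vertices and of the graph.
\item (Step 2) With $A^\natural$ the restriction of $A$ to $\sV$ and $\lambda$ a penalty parameter, solve
\begin{equation}\label{sdp}
\max_X\ \Tr\big((A^\natural-\lambda\J)X\big)\quad\text{s.t.}\quad X\succeq0,\quad X_{vv}=1\ \ (v\in\sV).
\end{equation}
If the solution is unique and equals $zz^T$, split $\sV$ into $\hat R_1,\hat R_2$ according to the signs of $z$.
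\item (Step 3) Attach each remaining vertex to whichever of $\hat R_1,\hat R_2$ contains more of its neighbours.
\end{itemize}
They conjectured that this sketching approach succeeds with high probability when $\gamma>2/(\sqrt\alpha-\sqrt\beta)^2$, that is, when
\[
\kappa:=\frac\gamma2(\sqrt\alpha-\sqrt\beta)^2=(\alpha+\beta)\frac\gamma2-\gamma\sqrt{\alpha\beta}
\]
exceeds $1$. Abdalla and Bandeira \cite{AB} proved the conjecture. They condition on the sample and prove a tail bound for Step 3. For Step 2 they invoke the theorem of Hajek, Wu and Xu on communities of unknown sizes \cite[Theorem 3]{HWX2}, which contains most of the difficulty. That theorem needs a longer analysis than the balanced case. It also uses the estimate $\|A-\E A\|=O(\sqrt{\log n})$, which is derived in \cite[Theorem 5]{HWX1} from Seginer's theorem and Talagrand's concentration inequality (see \cite{FO,BvH} for other approaches).

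Our goal is a direct proof of the theorem of \cite{AB}, Step 2 included. We keep the standard dual certificate of \cite{ABH,HWX1,bandeira,HWX2} and simplify the rest in three ways. First, if one does not condition on the sample, a single Chernoff bound serves both Step 2 and Step 3. Second, the penalty and the imbalance of the sample can be handled by a few lines of linear algebra. Third, the weak estimate $\|A-\E A\|=o(\log n)$ is enough, and it follows quickly from the Golden--Thompson inequality.

\section{An Oracle Bound with a Margin}\label{sec2}

Let $R_i=S_i\cap\sV$. For every vertex $v\in V$, sampled or not, define its \emph{margin}
\[
d_v=\sum_{u\in\sV}A_{uv}x_ux_v .
\]
This is the number of sampled neighbours of $v$ in its own community minus the number in the other one. If an oracle supplies $R_1$ and $R_2$, then Step 3 is correct as soon as all margins are positive. Step 2 will require slightly larger margins.

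\begin{proposition}\label{margin}
For every $s\ge0$,
\[
\Prob\Big(\min_{v\in V}d_v\le s\Big)\le 3\,(\alpha/\beta)^{s/2}\,n^{1-\kappa}.
\]
\end{proposition}

The proof is the usual Chernoff bound for a difference of binomials (compare \cite[Lemma 8]{AFWZ} and \cite[Lemma 1]{AB}), taken over the graph and the sample together.

\begin{proof}
Fix $v$. The events ``$u$ is sampled and adjacent to $v$'' are independent over $u\ne v$. Their probability is $\gamma p$ for the $n/2-1$ other members of the community of $v$, and $\gamma q$ for the remaining $n/2$ vertices. Define $t>0$ by $e^t=\sqrt{p/q}$. Using $1+z\le e^z$,
\begin{align*}
\E e^{-td_v}&=\big(1-\gamma(p-\sqrt{pq})\big)^{n/2-1}\big(1+\gamma(\sqrt{pq}-q)\big)^{n/2}\\
&\le\exp\Big(1-\frac{\gamma n}{2}(\sqrt p-\sqrt q)^2\Big)\le 3n^{-\kappa}.
\end{align*}
Markov's inequality gives $\Prob(d_v\le s)\le3e^{ts}n^{-\kappa}$. Now sum over $v$.
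\end{proof}

\section{Exact Recovery on the Sample}\label{sec3}

We now show that margins exceeding a level of order $o(\log n)$ also make Step 2 succeed. Let $x^\natural$ be the restriction of $x$ to $\sV$.

\begin{proposition}\label{tight}
Fix $K>0$ and $\tau\in(\beta,\alpha)$, and let $\lambda=\tau\frac{\log n}{n}$. There are numbers $0<s_n=o(\log n)$ such that the following holds outside an event of probability $O(n^{-K})$: if $\min_{v\in V}d_v>s_n$, then $x^\natural(x^\natural)^T$ is the unique solution of \eqref{sdp}.
\end{proposition}

We need two lemmas. The first is deterministic. Conditions that compare signed degrees with the norm of the noise are familiar from the balanced case \cite{HWX1,MABB}. The point here is to allow a term $b\J$ of the same order as the signal. Such a term, with $b>0$, is left over by the penalty used in \cite{HWX2,AB}.

\begin{lemma}\label{certificate}
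Let $z\in\{\pm1\}^m$ and $M=azz^T+b\J+B$, where $|b|<a$ and $B$ is symmetric. Put $\delta_i=z_i(Mz)_i$ and $r=\|B\|+|b|\,|\one^Tz|$. If
\begin{equation}\label{condition}
\Big(1-\frac{|b|}{a}\Big)\min_i\delta_i>3r,
\end{equation}
then $zz^T$ is the unique maximizer of $\Tr(MX)$ over all $X\succeq0$ with unit diagonal.
\end{lemma}

\begin{proof}
Let $D=\mathrm{diag}(\delta)$. Since $\delta_i=am+z_i\big(b\,\one^Tz+(Bz)_i\big)$, we have
\[
\|\delta-am\one\|\le r\sqrt m .
\]
Let $y\perp z$ be a unit vector, with mean $\bar y=\one^Ty/m$. Then $|\bar y|\le1/\sqrt m$ and $\|2y-\bar y\one\|^2=4-3m\bar y^2\le4$. Each $\delta_i$ is positive by \eqref{condition}, and $y_i^2\ge\bar y(2y_i-\bar y)$. Therefore
\[
y^TDy\ \ge\ \bar y\,\langle\delta,\,2y-\bar y\one\rangle
\ \ge\ \bar y\,\langle am\one,\,2y-\bar y\one\rangle-2r
\ =\ a(\one^Ty)^2-2r .
\]
Together with \eqref{condition}, this gives
\[
y^TMy\ \le\ |b|(\one^Ty)^2+r\ \le\ \frac{|b|}{a}\,y^TDy+3r\ <\ y^TDy .
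\]
Also $(D-M)z=0$ by the definition of $\delta$. Hence $D-M$ is positive semidefinite with kernel $\mathbb{R}z$. For every feasible $X$,
\[
\Tr(MX)=\Tr D-\Tr\big((D-M)X\big)\le\Tr D .
\]
Equality holds exactly when the range of $X$ lies in $\mathbb{R}z$, that is, when $X=zz^T$.
\end{proof}

The second lemma bounds the noise. We use the Golden--Thompson inequality \cite{golden,thompson}: for real symmetric matrices $P$ and $Q$,
\begin{equation}\label{GT}
\Tr e^{P+Q}\le\Tr(e^Pe^Q).
\end{equation}
The argument is the Ahlswede--Winter proof of the matrix Chernoff bound \cite{AW}, applied to the outer products of independent vectors in the spirit of \cite{rudelson} and \cite[Section 5.4]{vershynin}. Matrix concentration was already used in \cite{ABH,MX}, with one summand for each edge, and there it misses the threshold by a constant factor. We take one summand for each vertex instead.

\begin{lemma}\label{norm}
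Let $K>0$ and $n\ge4$. With probability at least $1-2n^{-K}$,
\[
\|A-\E A\|\le\rho_n:=2\sqrt{(2\alpha+K+1)(K+2)}\,\frac{\log n}{\sqrt{\log\log n}} .
\]
\end{lemma}

\begin{proof}
Write $A-\E A=U+U^T$ with $U$ strictly upper triangular, and let $u_1,\dots,u_n$ be the columns of $U$. The entries of $U$ are independent and centred, lie in $[-1,1]$, and have variance at most $p$. In particular $\E u_ju_j^T\preceq pI$. Since $e^w\le1+2w$ on $[0,1]$, we also have $\E e^{\|u_j\|^2}\le(1+2p)^n\le n^{2\alpha}$. By Markov's inequality and a union bound, with probability at least $1-n^{-K}$,
\begin{equation}\label{columns}
\max_j\|u_j\|^2\le L:=(2\alpha+K+1)\log n .
\end{equation}

Set $Y_j=u_ju_j^T/L$ if $\|u_j\|^2\le L$, and $Y_j=0$ otherwise. These matrices are independent, $0\preceq Y_j\preceq I$, and $\E Y_j\preceq(p/L)I\preceq I/n$. Let $\theta=\log\log n>0$. Since $e^{\theta w}\le1+e^\theta w$ on $[0,1]$,
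\[
\E e^{\theta Y_j}\preceq\Big(1+\frac{\log n}{n}\Big)I .
\]
Put $T_j=Y_1+\dots+Y_j$ and $T_0=0$. By \eqref{GT} and independence,
\[
\E\Tr e^{\theta T_j}\le\Tr\big(\E e^{\theta T_{j-1}}\,\E e^{\theta Y_j}\big)\le\Big(1+\frac{\log n}{n}\Big)\E\Tr e^{\theta T_{j-1}} .
\]
Iterating, $\E e^{\theta\|T_n\|}\le\E\Tr e^{\theta T_n}\le n^2$. So $\|T_n\|\le(K+2)(\log n)/\theta$ with probability at least $1-n^{-K}$. On the event \eqref{columns} we have $UU^T=LT_n$, and thus $\|A-\E A\|\le2\|U\|=2\sqrt{L\|T_n\|}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tight}]
The imbalance $\sigma=\one^Tx^\natural$ has mean zero and is a sum of $n$ independent terms, each confined to an interval of length one. Hoeffding's inequality \cite{hoeffding} gives $\Prob(|\sigma|>1/p)\le2e^{-2/(np^2)}=O(n^{-K})$. By this and Lemma \ref{norm}, outside an event of probability $O(n^{-K})$,
\[
p|\sigma|\le1\qquad\text{and}\qquad\|A-\E A\|\le\rho_n .
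\]
Assume these two bounds. Since $\E A=\frac{p-q}{2}xx^T+\frac{p+q}{2}\J-pI$, we can write
\[
A^\natural-\lambda\J=a\,x^\natural(x^\natural)^T+b\J+B,\qquad a=\frac{p-q}{2},\quad b=\frac{p+q}{2}-\lambda,
\]
where $B$ is a principal submatrix of $A-\E A-pI$. The number
\[
\eta:=1-\frac{|b|}{a}=1-\frac{|\alpha+\beta-2\tau|}{\alpha-\beta}
\]
is positive and does not depend on $n$. Both $|b|$ and $\lambda$ are at most $p\le1$. Hence, in the notation of Lemma \ref{certificate} with $z=x^\natural$,
\[
r\le\rho_n+2,\qquad \delta_v=d_v-\lambda\sigma x_v\ge d_v-1 .
\]
So \eqref{condition} holds if all margins exceed $s_n:=1+3(\rho_n+2)/\eta$, and $s_n=o(\log n)$.
\end{proof}

\section{Main theorem}\label{sec4}

It remains to combine the two propositions. For $m=|\sV|\ge2$, the penalty prescribed in \cite{AB} is
\begin{equation}\label{penalty}
\lambda^*=\frac{\alpha_H-\beta_H}{\log\alpha_H-\log\beta_H}\,\frac{\log m}{m},
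\qquad\alpha_H=\frac{pm}{\log m},\quad\beta_H=\frac{qm}{\log m},
\end{equation}
and $\lambda^*=0$ for $m\le1$. Let $e(v,S)$ denote the number of neighbours of $v$ in $S$.

\begin{theorem}[Main result; cf.\ {\cite[Theorem 2]{AB}}]\label{main}
Fix $\alpha>\beta>0$ and $0<\gamma\le1$, and let $G\sim\mathcal{G}(n;p,q)$. Let $\hat R_1,\hat R_2$ be obtained from Steps 1 and 2 with $\lambda=\lambda^*$, and set
\[
\hat S_i=\hat R_i\cup\{v\in V\setminus\sV:\ e(v,\hat R_i)>e(v,\hat R_{3-i})\},\qquad i=1,2.
\]
With probability at least $1-n^{1-\kappa+o(1)}$, the program \eqref{sdp} has the unique solution $x^\natural(x^\natural)^T$ and $\{\hat S_1,\hat S_2\}=\{S_1,S_2\}$. Consequently, for all large $n$ the probability of success is at least
\[
1-Cn^{-c\left((\alpha+\beta)\frac\gamma2-\gamma\sqrt{\alpha\beta}-1\right)}
\]
with the absolute constants $C=1$ and $c=1/2$ (or any fixed $c\in(0,1)$). It tends to $1$ whenever
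\[
\gamma>\frac{2}{(\sqrt\alpha-\sqrt\beta)^2}.
\]
\end{theorem}

How large $n$ must be depends on $\alpha,\beta,\gamma$ and $c$. The bound is asymptotic in the same sense in \cite{AB}, where it is derived from a tail estimate with an $o(1)$ in the exponent and from the asymptotic result \cite[Theorem 3]{HWX2}. We make no claim about parameters that vary with $n$.

\begin{proof}
The sample size cancels in \eqref{penalty}: for $m\ge2$ we have $\lambda^*=\tau\frac{\log n}{n}$ with $\tau=\frac{\alpha-\beta}{\log\alpha-\log\beta}$. By the mean value theorem, $\beta<\tau<\alpha$. Apply Proposition \ref{tight} with this $\tau$ and $K=\kappa$, and Proposition \ref{margin} with $s=s_n=o(\log n)$. Outside an event of probability at most
\[
3(\alpha/\beta)^{s_n/2}n^{1-\kappa}+O(n^{-\kappa})=n^{1-\kappa+o(1)},
\]
all margins exceed $s_n>0$ and the implication in Proposition \ref{tight} holds. Every vertex, including every sampled one, then has a sampled neighbour, so $m\ge2$. Thus Step 2 returns $\{R_1,R_2\}$, and Step 3 places all other vertices correctly because their margins are positive.

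Finally, if $\kappa>1$ and $c<1$, then $n^{1-\kappa+o(1)}\le n^{-c(\kappa-1)}$ for large $n$. If $\kappa\le1$, the second bound is vacuous.
\end{proof}

\end{document}
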